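# One expert per feature: the limits of linear routing on independent sparse features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense MLP layers of language models can be distilled into sparse Mixture of Experts (MoE) layers with linear routers. A proposed explanation is that inputs are sparse in a dictionary of features, and that each feature receives one low-rank expert. We prove a converse to this explanation.

Suppose that an input is a sum of $k$ independent features, whose amplitudes have a continuous positive density on $\mathbb R$ and finite variance. Take any linear top-$K$ MoE with $N$ active neurons and at most $e^{ck}$ experts. On every 1-Lipschitz layer, its error is matched up to $\epsilon$ by a model with one expert per feature, each of output rank $(kN)^C$. The constants $c,C$ depend only on $\epsilon$ and the density. The same holds for densities that are continuous and positive on $[0,\infty)$, for large $k$ and $\mathrm{poly}(k)$ experts. No bound on the weights is needed.

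Consequently, when the dimension, dictionary size and inverse coherence are large powers of $kN$, and features are equally frequent, these MoEs leave about 26.7% of the variance of a random ReLU layer unexplained. Splitting the router into polynomially many groups removes this floor.

## 1 Introduction

Boix-Adsera [Boi25] found that MLP layers of pretrained transformers are well approximated by MoE layers with few active neurons, and that the advantage disappears on Gaussian inputs. The explanation offered there starts from the dictionary sparsity of activations [Bri+23]. For linear maps, and for polynomials with low-rank feature interactions, it suffices to give each dictionary feature a small expert that runs when the feature is present.

That is a sufficient condition. To learn something about a layer from a successful distillation, we also need a necessary one. The student might succeed in another way, for example by assigning experts to pairs or triples of features. This possibility matters for architecture design too, since low-rank and product-key routers make very large numbers of experts affordable [WGB26, He24].

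> *Given enough experts, can a linear router exploit any structure beyond one expert per feature?*

**Our contributions.** We answer this question for inputs made of $k$ independent features, whose amplitudes have a continuous positive density on $\mathbb R$ (signed) or on $[0,\infty)$ (nonnegative). We allow $e^{ck}$ experts in the signed case and $\mathrm{poly}(k)$ experts in the nonnegative case.

1. **A linear router is no better than one expert per feature.** If such an MoE with $N$ active neurons approximates a Lipschitz layer, then one expert per feature, of output rank $\mathrm{poly}(k,N)$, does almost as well (Theorem 3.1). The dictionary, feature frequencies, activation functions and gate weights are arbitrary.

2. **The optimal error on a random ReLU layer.** For uniformly drawn incoherent features in sufficiently high polynomial dimension, the smallest fraction of unexplained variance tends to $(\pi-2)/(2\pi-2)\approx0.267$ (Theorem 4.1). Two single-neuron experts per feature attain it.

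3. **The obstacle is the single ranking of experts.** On the inputs of item 2, polynomially many top-1 linear routers approximate every Lipschitz layer to any fixed accuracy, with polynomially many experts (Theorem 4.2).

Section 2 gives the definitions, and Sections 3 and 4 state the results. Section 5 discusses their meaning and limitations, and Section 6 covers related work. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Dictionary-sparse inputs

Fix a dictionary $v_1,\dots,v_m\in\mathbb R^d$ with $\|v_j\|\le1$, a distribution $\nu$ on $[m]$, and a probability density $p$ with second moment $1$. The input is
$$x=\frac1{\sqrt k}\sum_{t=1}^k\xi_tv_{i_t},\qquad i_t\sim\nu,\quad \xi_t\sim p,$$
with all $2k$ variables independent. We call $t$ a *slot*, $i_t$ its *feature* and $\xi_t$ its *amplitude*. We write $\mathbf i=(i_1,\dots,i_k)$, $\mathbf i_R$ for the features in the slots $R$, and $\mathbf i_{-t}$ for those outside slot $t$.

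**Definition 2.1.** The density $p$ is *signed* if it is continuous and positive on $\mathbb R$. It is *nonnegative* if it is continuous and positive on $[0,\infty)$ and zero elsewhere.

Gaussian amplitudes are signed. Exponential and half-normal amplitudes are nonnegative.

### 2.2 MoE architectures

**Definition 2.2 (Linearly routed MoE).** There are $M\ge2$ experts, divided into $G$ groups. Expert $e$ has an affine score, and computes an arbitrary function $f_e$ with values in a subspace $E_e\subseteq\mathbb R^d$ of dimension at most $w$. The active set $J(x)$ consists of the $K$ highest-scoring experts of each group, with ties broken by index. The output is
$$f_{\rm MoE}(x)=\sum_{e\in J(x)}g_e(x)f_e(x),$$
where the weights $g_e(x)$ are arbitrary. The *active width* is $N=GKw$.

The standard architecture [Sha+17] has $G=1$. An MLP or gated MLP with $w$ neurons has output rank at most $w$, and output biases or a shared expert can be included in each $E_e$. The definition covers the low-rank routers of [Boi25, WGB26], and transcoders [DCN24] with a TopK activation. Our lower bounds use only that the output lies in the *active subspace*
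$$U(x)=\sum_{e\in J(x)}E_e.$$

**Definition 2.3 (One expert per feature).** For $f:\mathbb R^d\to\mathbb R^d$, let
$$\mathrm{Err}_W(f)=\inf_{V_1,\dots,V_m}\ \mathbb E\,\mathrm{dist}\big(f(x),\,V_{i_1}+\dots+V_{i_k}\big)^2,$$
where the $V_j$ range over subspaces of dimension at most $W$.

This is the best error when expert $j$ is active exactly if feature $j$ is present, and may output any vector of $V_j$. The constructions of [Boi25] have this form.

## 3 A linear router is no better than one expert per feature

**Theorem 3.1 (Converse to the secret MoE construction).** Fix $p$, $\epsilon>0$ and $\alpha\ge1$. There are $C,c>0$ depending only on $(p,\epsilon)$, and $k_0$ depending only on $(p,\epsilon,\alpha)$, with the following property. Take any dictionary, any $\nu$, and any linearly routed MoE such that either

- **(S)** $p$ is signed and $M^G\le e^{ck}$, or
- **(N)** $p$ is nonnegative, $M^G\le k^\alpha$ and $k\ge k_0$.

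Then every 1-Lipschitz $f:\mathbb R^d\to\mathbb R^d$ satisfies
$$\mathbb E\|f(x)-f_{\rm MoE}(x)\|^2\ \ge\ \mathrm{Err}_W(f)-\epsilon,\qquad W=(kN)^C.$$

*Proof sketch.* The amplitudes of two slots $s,t$ satisfy
$$(a,b)=\tfrac12(2a,0)+\tfrac12(0,2b).$$
So $x$ is the midpoint of an input without slot $t$ and an input without slot $s$. Any halfspace that contains $x$ contains one of the two. This suggests that
$$U(x)\subseteq U'(\mathbf i_{-t})+U''(\mathbf i_{-s})\tag{1}$$
for two small subspaces, each of which ignores one of the features. Such a sum cannot supply a new direction for each pair of features. If each slot takes $n$ values, there are $n^2$ pairs but only $2n$ subspaces.

There are two difficulties. First, top-$K$ selection is not a halfspace test, and the active sets at the three points can be disjoint. We compare the experts with a random sample of "markers", which divides the input space into convex cells. We then use the other amplitudes to keep all three points in one cell. This proves a version of (1) for most pairs of slots (Appendices B and C).

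Second, (1) fails for a small fraction of pairs, and the layer has $k^{O(1)}$ interaction terms whose errors could add up. We rewrite the terms of highest order so that they are nearly orthogonal on each typical input. A small fraction of them then has small norm. Repeating this leaves only terms whose direction depends on one feature (Appendices D and E). ∎

**Remark 3.2 (Linear routers can implement the benchmark).** Call the dictionary *$\mu$-incoherent* if its vectors have unit norm and $|\langle v_j,v_{j'}\rangle|\le\mu$ for $j\ne j'$. The top $k$ of the $2m$ scores $\pm\langle v_j,x\rangle$ identify the features whenever these are distinct and $\min_t|\xi_t|>2\mu\sum_t|\xi_t|$. On such inputs, one expert per feature is itself a linearly routed model.

**Remark 3.3 (On the number of experts).** Nearest-neighbor search in a net is top-1 linear routing. Hence $\exp(O(k\log(mk)))$ constant experts approximate any Lipschitz layer to fixed accuracy. For $m=\mathrm{poly}(k)$, the exponent in (S) is therefore optimal up to a factor $\log k$.

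**Remark 3.4 (On the amplitudes).** Suppose instead that all amplitudes are $\pm1$ and the dictionary is sufficiently incoherent. Then the scores $\pm\langle v_j,x\rangle\pm\langle v_{j'},x\rangle$ rank the pairs of present features first. Variable amplitudes defeat this scheme, because a strong feature paired with any absent feature outranks two weak ones.

## 4 An error floor for ReLU layers, and how routing groups remove it

In this section $\nu$ is uniform and the dictionary is $\mu$-incoherent. Random unit vectors have $\mu=O(\sqrt{\log m/d})$ with high probability.

### 4.1 The optimal error on a random ReLU layer

Let $f(x)=A\sigma(Bx)$, where $\sigma$ is the ReLU. The entries of $B\in\mathbb R^{4d\times d}$ are independent $\mathcal N(0,1)$, and those of $A\in\mathbb R^{d\times4d}$ are independent $\mathcal N(0,1/(4d^2))$. The *fraction of variance unexplained* is
$$\mathrm{FVU}=\frac{\mathbb E\|f(x)-f_{\rm MoE}(x)\|^2}{\mathbb E\|f(x)-\mathbb Ef(x)\|^2}.$$

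**Theorem 4.1 (Error floor).** Fix $p,\epsilon,\alpha$. There are constants $C,c,k_0$, with the same dependence as in Theorem 3.1, such that the following holds. If $k\ge k_0$ and $\min(d,m,1/\mu)\ge(kN)^C$, then with probability at least $1-\epsilon$ over $A,B$:

1. Every linearly routed MoE of active width at most $N$ that satisfies (S) or (N) has $\mathrm{FVU}\ge\frac{\pi-2}{2\pi-2}-\epsilon$.
2. Some top-$k$ MoE with one group and $2m$ experts, each a ReLU neuron with an output bias, has $\mathrm{FVU}\le\frac{\pi-2}{2\pi-2}+\epsilon$.

Thus the optimal student recovers the affine part of the layer and nothing more. This remains true for an active width as large as a small power of $\min(d,m,1/\mu)$.

### 4.2 Many groups approximate every Lipschitz layer

**Theorem 4.2 (Grouped routing).** Fix a signed or nonnegative $p$ and $\epsilon>0$. There is $C$ such that the following holds if $k\ge C$ and $\min(m,1/\mu)\ge k^C$. Every 1-Lipschitz $f$ is approximated with mean squared error at most $\epsilon$ by a linearly routed MoE with constant experts and
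$$K=w=1,\qquad G\le k^C,\qquad M\le m^C.$$

Take $d,m,1/\mu$ to be large fixed powers of $k$. Then grouped routing explains 99% of the variance of the ReLU layer with $\mathrm{poly}(k)$ experts. At the same active width, a single top-$K$ router needs $e^{\Omega(k)}$ experts to explain even 74% when amplitudes are signed. It needs superpolynomially many when they are nonnegative. Both theorems are proved in Appendix F.

## 5 Discussion

### 5.1 What a successful distillation certifies

In our data model, a good linearly routed student shows that each feature has a low-dimensional output subspace, and that the layer writes mostly into the subspaces of the features present. Features may still interact through the coefficients in those subspaces. What is excluded is substantial variance in directions specific to a pair or larger tuple of features.

### 5.2 Architecture design

Adding experts to one top-$K$ router does not overcome this restriction within the range of Theorem 3.1. For signed amplitudes, overcoming it requires $G\log M=\Omega(k)$. This suggests comparing the number of routing groups with the sparsity of the activations when designing a layer.

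### 5.3 Limitations

Theorem 3.1 is informative only when $d>(kN)^C$, and our $C$ grows very quickly as $\epsilon\to0$. It gives no numerical prediction at current model sizes. It bounds the output rank of the per-feature experts, and not the number of neurons needed to compute them. It does not cover correlated features, or amplitudes bounded away from zero. We do not know whether (N) can be relaxed to exponentially many experts.

## 6 Further related work

**Expressivity of MoEs.** The closest lower bounds are those of [Boi25, BR25]. They concern rotationally invariant inputs and count the possible active sets. Counting cannot give Theorem 3.1, since $\binom MK$ can far exceed the size of a net of all sparse inputs. Upper bounds for Lipschitz or structured targets appear in [Bay+22, WE25]. It is shown in [WGB26] that a low-rank router can realize every active set at some input. Our question is how the active set can depend on the features of a given input.

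**Features and routing.** Networks that compute all pairwise ANDs of sparse Boolean features are constructed in [HMVC24]; compare Remark 3.4. Experts in trained MoEs are often described by disjunctions of unrelated features [LCA26]. Polynomial decoders [Kor+26] and full-rank experts [Old+25] are not constrained by our bounds. Routers with several heads appear in [Lam+19, He24], and a head with an affine query map is a group in our sense.

**Techniques.** The midpoint identity is an instance of the classical summability obstruction for threshold functions [Elg61]. The markers follow the random sampling method of Clarkson and Shor [CS89]. Our coupling combines correlated sampling [KT02] with Knothe's proof of the Brunn–Minkowski inequality [Kno57]. The last step of Theorem 3.1 is an energy increment argument in the style of [FK99]. Theorem 4.2 combines hashing with the standard low-degree approximation of functions of small total influence [OD14].

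## Appendix A. Notation and standard results

We write $\Pi_U$ for orthogonal projection onto $U$, $\|h\|_q=(\mathbb E\|h\|^q)^{1/q}$ for random vectors, and $\mathrm{TV}$ for total variation distance. Besides Pinsker's inequality, we use the following results.

**(F1) Brunn–Minkowski.** The volumes of parallel slices of a bounded convex set are a log-concave function of the position of the slice.

**(F2) Knothe maps [Kno57].** Each bounded convex $Z\subset\mathbb R^n$ of positive volume has a map $T_Z:(0,1)^n\to Z$ with two properties. For uniform $u$, the point $T_Z(u)$ is uniform on $Z$, and $(T_Z(u)+T_{Z'}(u))/2$ has density at most $(|Z||Z'|)^{-1/2}$. Indeed, $T_Z$ is triangular and increasing with Jacobian $|Z|$, and AM–GM applies to the diagonal derivatives.

**(F3) Rogers–Shephard [RS58].** If $Z\subset\mathbb R^n$ is bounded and convex and $E$ is an $r$-dimensional subspace, then $|\Pi_EZ|\,|Z\cap E^\perp|\le\binom nr|Z|$.

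**(F4) Shearer's inequality [MT10].** Let $Q$ be a product measure, and let $\omega_R\ge0$ satisfy $\sum_{R\ni t}\omega_R\le1$ for each coordinate $t$. The marginals of any probability measure $Q'$ satisfy $\sum_R\omega_R\,\mathrm{KL}(Q'_R\|Q_R)\le\mathrm{KL}(Q'\|Q)$.

**(F5) Low-degree functions [Bou80; OD14, Chapters 8 and 10].** A function on a finite product probability space has an orthogonal Efron–Stein decomposition $g=\sum_Tg_T$. Here $g_T$ depends only on the coordinates in $T$, $\|g_T\|_\infty\le2^{|T|}\|g\|_\infty$, and $g-\mathbb E_tg=\sum_{T\ni t}g_T$. Let $g^{\le D}=\sum_{|T|\le D}g_T$. Then
$$\|g^{\le D}\|_4\le C_D\|g\|_4,\qquad \|g^{\le D}\|_4\le C_{D,\lambda_0}\|g^{\le D}\|_2,$$
where $\lambda_0$ is the smallest probability of a value of one coordinate. Both bounds extend to vector-valued $g$: the first by pairing with a Gaussian vector, and the second by Minkowski's inequality.

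## Appendix B. Linear routers are blind to most pairs of features

A *fractional matching* is a set of weights $\omega_{st}\ge0$ on pairs of slots, with total weight at most $1$ at each slot. A function $\Phi$ from subspaces to $[0,1]$ is *monotone* if it is nondecreasing under inclusion. The next definition is the precise form of (1).

**Definition B.1.** A subspace $U=U(\mathbf i,\xi)$ is *$(\eta,\Lambda)$-blind* if the following holds. For each pair $s<t$ there are numbers $\Delta_{st}(\mathbf i)\ge0$, a random seed $\zeta$ independent of $\mathbf i$, and subspaces $U'(\mathbf i_{-t},\zeta)$, $U''(\mathbf i_{-s},\zeta)$ of dimension at most $\Lambda$, such that
$$\mathbb E_\xi\Phi(U)\le\Delta_{st}(\mathbf i)+\Lambda\,\mathbb E_\zeta\Phi(U'+U'')\quad\text{for all }\mathbf i\text{ and all monotone }\Phi,\tag{2}$$
and, with the maximum taken over fractional matchings,
$$\mathbb E_{\mathbf i}\max_\omega\sum_{s<t}\omega_{st}\Delta_{st}(\mathbf i)\le\eta k.\tag{3}$$

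**Proposition B.2.** For each $\eta\in(0,1)$ there are $C,c$ depending on $(p,\eta)$, and $k_0$ depending on $(p,\eta,\alpha)$, such that (S) or (N) implies that $U(x)$ is $(\eta,CN^2)$-blind.

*Proof.* **Step 1: uniform amplitudes.** Let $\eta_1=\eta/5$ and choose $L$ with $\mathbb P(|\xi_t|>L/3)\le\eta_1$. Let $I=[-L,L]$ in case (S) and $I=[0,L]$ in case (N). Let $p_-,p_+$ be the minimum and maximum of $p$ on $I$, and put $\kappa=(p_+/p_-)^2$ and $\eta_2=\eta_1/\kappa$.

If $\xi_l\in I$, declare slot $l$ *free* with probability $p_-/p(\xi_l)$. Slots are then free independently, with probability $\gamma=|I|p_-$, and the free amplitudes are independent and uniform on $I$. Let $\mathcal E$ be the event that $s,t$ are free and $|\xi_s|,|\xi_t|\le L/3$. For every $\mathbf i$,
$$\mathbb E_\xi\Phi(U(x))\le2\eta_1+\kappa\,\mathbb E[\Phi(U(x))1_{\mathcal E}].\tag{4}$$

**Step 2: markers.** Mark each expert independently with probability $\theta=\eta_2/(GK)$. Let $J^+(x)$ be the set of experts ranked strictly above every marker of their own group, and let $U^+(x)=\sum_{e\in J^+(x)}E_e$. For each fixed $x$,
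$$\mathbb P\big(J(x)\not\subseteq J^+(x)\big)\le\eta_2,\qquad \mathbb E|J^+(x)|\le G/\theta.\tag{5}$$

Partition $\mathbb R^d$ into *cells* according to the top marker in each group that has one. There are at most $H=M^G$ cells. The set where one expert outranks another is convex, so the cells are convex. For the same reason, if $x',x''$ lie in one cell, an expert that fails to outrank the top marker at both points also fails at their midpoint. Hence
$$U^+\big((x'+x'')/2\big)\subseteq U^+(x')+U^+(x'').\tag{6}$$

**Step 3: the coupling.** Let $z$ consist of the markers, the set of free slots and the non-free amplitudes. Condition on $\mathbf i$, on $z$, and on values $(\xi_s,\xi_t)=(a,b)$ for which $\mathcal E$ holds. The other free amplitudes are uniform on a cube, whose volume we normalize to $1$. For any point $(a',b')\in I^2$, setting $(\xi_s,\xi_t)=(a',b')$ induces a partition of this cube into convex sets $Z_P(a',b')$, indexed by the cells $P$. Let $q_P(a',b')$ be their volumes, and abbreviate $q'=q(2a,0)$ and $q''=q(0,2b)$.

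Draw independent standard exponentials $e_P$ and an independent uniform point $u$ for (F2). Set $P'=\arg\min_Pe_P/q'_P$ and $P''=\arg\min_Pe_P/q''_P$. Then $P'\sim q'$ and $P''\sim q''$. If $q'_P,q''_P>0$, then
$$\mathbb P(P'=P''=P)=\Big(\sum_{Q}\max\Big\{\frac{q'_Q}{q'_P},\frac{q''_Q}{q''_P}\Big\}\Big)^{-1}\ge\frac{\min(q'_P,q''_P)}{1+\mathrm{TV}(q',q'')}.$$
Summing gives $\mathbb P(P'\ne P'')\le2\,\mathrm{TV}(q',q'')$.

Let $x'$ be the input with amplitudes $(2a,0)$ in slots $s,t$ and other free amplitudes $T_{Z_{P'}(2a,0)}(u)$. Define $x''$ in the same way from $(0,2b)$, $P''$ and the same $u$. Then $x'$ does not depend on $i_t$, and $x''$ does not depend on $i_s$. In each of them the other free amplitudes are exactly uniform, whatever the markers are.

On the event $P'=P''=P$, the other free amplitudes of $(x'+x'')/2$ lie in $Z_P(a,b)$. By (F2), this event contributes density at most
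$$\frac{\min(q'_P,q''_P)}{\sqrt{q'_Pq''_P}}\le1.$$
The sets $Z_P(a,b)$ are disjoint. So the law of the midpoint, restricted to $\{P'=P''\}$, is dominated by the conditional law of $x$. By (6), under our conditioning,
$$\mathbb E\,\Phi(U^+(x))\le\mathbb E\,\Phi\big(U^+(x')+U^+(x'')\big)+2\,\mathrm{TV}(q',q'').\tag{7}$$

Let $U'=U^+(x')$ if $\mathcal E$ holds and $|J^+(x')|\le G/(\theta\eta_2)$, and let $U'=\{0\}$ otherwise. Define $U''$ likewise. Their dimensions are at most $N^2/\eta_2^2$, and the seed $\zeta=(z,a,b,(e_P),u)$ is independent of $\mathbf i$. Each of $x',x''$ is independent of the markers, so by (5) each size bound fails with probability at most $\eta_2$. Combining (4), (5) and (7) gives (2), with $\Lambda=\max(\kappa,N^2/\eta_2^2)$ and
$$\Delta_{st}=\eta+2\kappa\,\mathbb E_zd_{st},\qquad d_{st}=\mathbb E_{a,b}\big[1_{\{|a|,|b|\le L/3\}}\mathrm{TV}\big(q(2a,0),q(0,2b)\big)\big].$$
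Here $a,b$ are uniform on $I$, and $d_{st}=0$ unless both slots are free. A fractional matching has total weight at most $k/2$. So (3) follows once we show
$$\mathbb E_{\mathbf i,z}\max_\omega\sum\omega_{st}d_{st}\le\frac{\eta k}{4\kappa}.\tag{8}$$

**Step 4: information.** Given $\mathbf i,z$, let $\bar q$ be the law of the cell of $x$. For free $s,t$, let $\delta_{st}=\mathbb E_{a,b}\mathrm{TV}(q(a,b),\bar q)$. By Pinsker's inequality, $2\delta_{st}^2$ is at most the mutual information between $(\xi_s,\xi_t)$ and the cell. Apply (F4) to the law of the free amplitudes given the cell, and average over cells. This gives $2\sum\omega_{st}\delta_{st}^2\le\log H$, and hence
$$\sum\omega_{st}\delta_{st}\le\tfrac12\sqrt{k\log H}.\tag{9}$$

**Step 5: signed amplitudes.** Let $y\in[-2L/3,2L/3]^2$, and let $h$ be uniform on $[-L/3,L/3]^2$. By (F1), $q_P(y)\ge\min\{q_P(y+h),q_P(y-h)\}$. Therefore
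$$\mathrm{TV}(q(y),\bar q)=\sum_P(\bar q_P-q_P(y))_+\le2\,\mathbb E_h\mathrm{TV}(q(y+h),\bar q)\le18\,\delta_{st}.$$
So $d_{st}\le36\,\delta_{st}$, and (9) implies (8) when $c$ is small.

**Step 6: nonnegative amplitudes.** The point $(2a,0)$ now lies on the boundary of $I^2$, and we use the two lemmas of Appendix C. Fix $\beta>0$. Call $P$ *irregular* if $\sup_{I^2}q_P>(1+\beta)\bar q_P$. By (F1) and Lemma C.1, irregular cells have total $\bar q$-mass $O_\beta(\delta_{st})$. Let $q^{-t}=\mathbb E_aq(a,0)$ be the law of the cell when slot $t$ is deleted. Then
$$\mathbb E_a\mathrm{TV}(q(a,0),\bar q)\le\beta+q^{-t}(\text{irregular cells})\le\beta+O_\beta(\delta_{st})+\mathrm{TV}(q^{-t},\bar q).$$
The same holds with $s,t$ exchanged, and $d_{st}$ is at most the sum of the two left sides. By (9),
$$\sum\omega_{st}d_{st}\le\beta k+O_\beta\big(\sqrt{k\log H}\big)+\sum_{t\text{ free}}\mathrm{TV}(q^{-t},\bar q).$$
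With probability $1-o(1)$ there are $n\ge\gamma k/2$ free slots, and then $H\le n^{\alpha+1}$ for large $k$. Apply Lemma C.2 conditionally on $z$ and the non-free features. It shows that the last sum has expectation $o(k)$. Choosing $\beta$ small and then $k_0$ large proves (8). ∎

## Appendix C. Deleting a feature barely changes the law of the cell

**Lemma C.1.** Let $g$ be a log-concave probability density on $[0,1]^r$, with $g(y_0)>1+\beta$ at some point $y_0$, where $\beta>0$. Then $\int|g-1|\ge c(\beta,r)>0$.

*Proof.* Let $\delta=\int|g-1|$. Average the inequality $g((y_0+y)/2)\ge\sqrt{(1+\beta)g(y)}$ over uniform $y$. Since $\sqrt g\ge1-|g-1|$, we obtain $1+2^r\delta\ge\sqrt{1+\beta}\,(1-\delta)$. ∎

**Lemma C.2.** Partition $\mathbb R^d$ into $H\le n^\alpha$ convex cells. Fix $x_0$, and let $u_1,u_2,\dots$ be i.i.d. random vectors. Given these vectors, let $q^S$ be the law of the cell of $x_0+\sum_{l\in S}\xi_lu_l$, where $\xi$ is uniform on $[0,1]^S$. Then
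$$\mathbb E\,\mathrm{TV}\big(q^{[n-1]},q^{[n]}\big)\to0\quad\text{as }n\to\infty,$$
at a rate that depends only on $\alpha$.

*Proof.* For a constant $r\ge1$, define *experiment $r$* as follows. Let $S=[n-1+r]$. Draw distinct uniformly random slots $t_1,\dots,t_r\in S$, put $R=\{t_1,\dots,t_r\}$, and draw $P\sim q^{S\setminus R}$. Call a slot $t$ *suspect* if $\mathbb P(t_1=t\mid u_S,P)>n^{-1/2}$. At most $\sqrt n$ slots are suspect. Let $p_r$ be the probability that $t_1$ is suspect.

**Step 1: deleting slots that are not suspect is harmless.** We claim that, for each fixed $\beta>0$,
$$\mathbb E\,\mathrm{TV}(q^{S\setminus R},q^S)\le rp_r+\beta+o(1).\tag{10}$$
Fix the vectors and a cell $P$. Let $Z\subseteq[0,1]^S$ be the convex set of amplitudes that give this cell, so $|Z|=q_P^S$. Call an $r$-set $R$ *excessive* if
$$q_P^{S\setminus R}>(1+\beta)q_P^S\quad\text{and}\quad q_P^{S\setminus R}\ge1/(Hn).$$

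Suppose that $R_1,R_2$ are disjoint excessive sets. The section of $Z$ by $\{\xi_{R_1}=0\}$ has volume at least $1/(Hn)$. The projection of $Z$ to the coordinates $R_1$ has volume at least $q_P^{S\setminus R_2}\ge1/(Hn)$. By (F3), $|Z|\ge(Hn)^{-2}(2n)^{-r}$. So the uniform law on $Z$ has divergence $O(\log n)$ from the uniform law on the cube.

For excessive $R$, the marginal of this law on $R$ is log-concave and exceeds $1+\beta$ at the origin. By Lemma C.1 and Pinsker's inequality, its divergence is at least a positive constant. By (F4), every family of disjoint excessive sets therefore has size $O(\log n)$. The union of a maximal such family meets every excessive set. Hence, given $u_S$ and $P$, the probability that $R$ is excessive and has no suspect slot is $O(n^{-1/2}\log n)$. Finally,
$$\mathbb E\sum_P\big(q_P^{S\setminus R}-q_P^S\big)_+\le\beta+\frac1n+\mathbb P(R\text{ is excessive for }P),$$
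which proves (10).

**Step 2: choosing $r$.** In experiment $r$, let $\mathcal I_r=I(t_1,\dots,t_r;P\mid u_S)\le\alpha\log n$, and set $\mathcal I_0=0$. Given $t_1$, the other slots form a copy of experiment $r-1$, independent of $u_{t_1}$. The chain rule gives
$$\mathcal I_r-\mathcal I_{r-1}=I(t_1;P\mid u_S)\ge p_r\log\sqrt n-\log2.$$
The inequality is data processing, since a slot chosen independently of $P$ is suspect with probability at most $n^{-1/2}$. Thus $\sum_{r\le r_0}p_r\le2\alpha+1$ for fixed $r_0$ and large $n$. Choose $r_0$ with $\beta\sum_{r\le r_0}1/r>2\alpha+1$. Then some $r\le r_0$ has $rp_r\le\beta$.

**Step 3: returning to one slot.** For this $r$ and its set $S$, (10) and exchangeability give
$$\mathbb E\,\mathrm{TV}(q^{[n]\setminus\{t\}},q^S)\le2\beta+o(1)\quad\text{for every }t\in[n].$$
In experiment 1, we may therefore replace $P$ by a draw from $q^S$ at a cost of $2\beta+o(1)$ in probability. That draw is independent of $t_1$, so $p_1\le2\beta+o(1)$. Now (10) with $r=1$ bounds the quantity in the lemma by $3\beta+o(1)$, and $\beta$ was arbitrary. ∎

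## Appendix D. Lowering the order of the interactions

Fix an integer $D$ and a finite partition of $\mathbb R$ into intervals. Call a function of $(\mathbf i,\xi)$ *low-degree* if, for each $\mathbf i$, it is a sum of functions that each depend only on the intervals containing at most $D$ of the amplitudes.

**Definition D.1.** An *$(r,\Lambda,\Gamma)$-expansion* is a function $h(\mathbf i,\xi)\in\mathbb R^d$ with two properties.

1. It is a sum of at most $\Lambda$ terms $u(\mathbf i_R)\,b(\mathbf i,\xi)$, where $|R|=r$, $\|u\|\le1$, and $b$ is a low-degree scalar function with $|b|\le\Lambda$.
2. For each slot $t$ there is a subspace $Y_t(\mathbf i_{-t})$ of dimension at most $\Lambda$ with $\|\mathrm{dist}(h,Y_t)\|_4\le\Gamma/\sqrt k$.

**Proposition D.2.** Given $D$, the partition, $\Gamma$ and $\epsilon>0$, there are $\eta,C>0$ such that the following holds. Let $2\le r\le D\le k\le\Lambda$, let $U$ be $(\eta,\Lambda)$-blind, and let $h$ be an $(r,\Lambda,\Gamma)$-expansion. Then there is an $(r-1,\Lambda^C,2\Gamma+3)$-expansion $h'$ with
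$$\|h'\|_2\le\|h\|_2+\epsilon,\qquad\|\Pi_U(h-h')\|_2\le\epsilon.$$

*Proof.* Let $\lambda$ be a large constant power of $\Lambda$. Call a quantity *negligible* if it is at most $\Lambda^{O_D(1)}\lambda^{-1/32}$. By the choice of the power, negligible quantities can be made smaller than any given constant times $1/k$.

**Step 1: regularizing the terms.** Group the terms as $h=\sum_Rh_R$, with $h_R=W_R(\mathbf i_R)\,c_R(\mathbf i,\xi)$. There are at most $\Lambda$ sets $R$, the matrices satisfy $\|W_R\|_F^2\le\Lambda$, and $\|c_R\|\le\Lambda^{3/2}$. For each $R$, let the matrix-valued function $X_R(\mathbf i_R)$ minimize
$$\mathbb E\|W_R-X\|_F^2+\frac\lambda2\sum_{t\in R}\mathbb E\big\|\mathbb E_{i_t}[XX^\top]\big\|_F^2.$$
A minimizer exists because the problem is finite-dimensional and coercive. Put $Q_{R,t}=\mathbb E_{i_t}[X_RX_R^\top]\succeq0$, which is a function of $\mathbf i_{R\setminus\{t\}}$. The first-order condition is
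$$W_R=\Big(I+\lambda\sum_{t\in R}Q_{R,t}\Big)X_R.\tag{11}$$
Let $\phi_R=X_Rc_R$ and $\phi=\sum_R\phi_R$. By (11), pointwise,
$$\|X_R\|_F^2\le\Lambda,\qquad\|\phi_R\|\le\Lambda^2,\qquad\langle\phi_R,h_R\rangle\ge\|\phi_R\|^2.\tag{12}$$
Comparison with $X=0$ gives $\mathbb E\|Q_{R,t}\|_F^2\le2\Lambda/\lambda$. Suppose that $t\in R$ and that $Z$ is a matrix that does not depend on $i_t$, with $\|Z\|_F^2\le\Lambda$. Then
$$\mathbb E\|X_R^\top Z\|_F^2=\mathbb E\,\mathrm{tr}(Z^\top Q_{R,t}Z)\le\Lambda\sqrt{2\Lambda/\lambda}.\tag{13}$$

**Step 2: near-orthogonality.** Define
$$\mathrm{err}=\sum_{R\ne R'}\big(|\langle\phi_R,\phi_{R'}\rangle|+|\langle\phi_R,h_{R'}\rangle|\big)+\sum_R\sum_{t\in R}|\langle\phi_R,\Pi_{Y_t}h\rangle|.$$
If $R\ne R'$, some $t\in R$ lies outside $R'$. Apply (13) with $Z$ equal to $X_{R'}$, to $W_{R'}$, or to an orthonormal basis of $Y_t$. It shows that $\|\mathrm{err}\|_2$ is negligible. For every family $\mathcal A$ of sets, even one depending on the input,
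$$\Big\|\sum_{R\in\mathcal A}\phi_R\Big\|^2\le\sum_{R\in\mathcal A}\|\phi_R\|^2+\mathrm{err}.\tag{14}$$
By (12), $\langle\phi,h\rangle\ge\sum_R\|\phi_R\|^2-\mathrm{err}$. Together with (14), this gives
$$\|h-\phi\|^2\le\|h\|^2+3\,\mathrm{err}.\tag{15}$$

Next let $\phi^t=\sum_{R\ni t}\phi_R$ and $\ell_t=\sum_{R\ni t}\|\phi_R\|^2$. By (12) and (14),
$$\ell_t\le\langle\phi^t,h-\Pi_{Y_t}h\rangle+\mathrm{err}\le\tfrac12(\ell_t+\mathrm{err})+\tfrac12\mathrm{dist}(h,Y_t)^2+\mathrm{err}.$$
Hence $\ell_t\le\mathrm{dist}(h,Y_t)^2+3\,\mathrm{err}$, and
$$\|\ell_t\|_2\le(\Gamma^2+1)/k.\tag{16}$$

**Step 3: the new expansion.** By (11),
$$h-\phi=\lambda\sum_R\sum_{t\in R}Q_{R,t}\phi_R.$$
Define $h'$ by keeping only the top $\lceil\lambda^2\rceil$ eigenvectors of each $Q_{R,t}$. Since $\mathrm{tr}\,Q_{R,t}\le\Lambda$, the discarded part has operator norm at most $\Lambda/\lambda^2$. So $\|h-\phi-h'\|_\infty$ is negligible, and (15) gives the bound on $\|h'\|_2$.

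The eigenvectors depend on $r-1$ features. Their coefficients are at most $\lambda\Lambda^3$. They are low-degree, being linear combinations of the entries of $c_R$ with weights that depend only on $\mathbf i$. This verifies property 1.

For property 2, add to $Y_t$ the columns of every $X_R$ with $t\notin R$. The resulting subspace $Y_t'$ has dimension at most $2\Lambda$. Up to a negligible term, $\mathrm{dist}(h',Y_t')\le\mathrm{dist}(h,Y_t)+\|\phi^t\|$. By (14) and (16), this distance has $L^4$ norm at most $(2\Gamma+3)/\sqrt k$.

It remains to show that $\|\Pi_U\phi\|_2$ is small.

**Step 4: $X_R$ avoids $U'+U''$.** For each $R$, choose two slots $s<t$ in $R$, and let $U',U''$ be the subspaces of Definition B.1 for this pair. Let $n=\lceil\lambda^{1/4}\rceil$. Take $n$ independent copies of $i_s$ and $n$ independent copies of $i_t$, sharing $\zeta$ and the other features. This gives $n^2$ matrices $X_{ab}$, but only $n$ copies each of $U'$ and $U''$. Let $\mathcal W$ be the sum of these $2n$ subspaces, and let $\Sigma=\sum_{a,b}X_{ab}X_{ab}^\top$.

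If $(a,b)\ne(a',b')$, then (13) applies to $X_{ab}^\top X_{a'b'}$. Therefore
$$\mathbb E\|\Sigma\|_F^2\le n^2\Lambda^2+n^4\Lambda\sqrt{2\Lambda/\lambda}=O(n^2\Lambda^2),$$
and
$$\mathbb E\|\Pi_{U'+U''}X_R\|_F^2\le\frac{\mathbb E\,\mathrm{tr}(\Pi_{\mathcal W}\Sigma)}{n^2}\le\frac{\sqrt{2n\Lambda}\ \mathbb E\|\Sigma\|_F}{n^2}=O(\Lambda^{3/2}\lambda^{-1/8}).$$
Say that $R$ is *seen* if $\|\Pi_UX_R\|_F>\lambda^{-1/32}$, and let $\beta_R(\mathbf i)$ be the probability of this over $\xi$. For fixed $\mathbf i$, the event is monotone in $U$. By (2) and Markov's inequality,
$$\beta_R\le\Delta_{st}+\beta'_R,\qquad\text{where }\beta_R'\ge0\text{ and }\mathbb E_{\mathbf i}\beta_R'\text{ is negligible}.\tag{17}$$

**Step 5: the seen terms have small norm.** Unseen terms contribute a negligible amount to $\Pi_U\phi$. By (14), it suffices to bound $\mathbb E\sum_R1_{\{R\text{ seen}\}}\|\phi_R\|^2$.

Let $e_R(\mathbf i)=\mathbb E_\xi\|\phi_R\|^2$. By (F5), $\mathbb E_\xi\|\phi_R\|^4\le C_0e_R^2$, where $C_0$ depends only on $D$, $p$ and the partition. By (16), $\mathbb E\sum_Re_R\le\Gamma^2+1$. Two applications of Cauchy–Schwarz give
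$$\mathbb E\sum_R1_{\{R\text{ seen}\}}\|\phi_R\|^2\le\Big(C_0(\Gamma^2+1)\ \mathbb E_{\mathbf i}\sum_Re_R\beta_R\Big)^{1/2}.\tag{18}$$

Let $\Theta=\eta^{-1/2}$, and call slot $t$ *overloaded* if $\mathbb E_\xi\ell_t>\Theta/k$. By (16), the sets containing an overloaded slot contribute at most $(\Gamma^2+1)^2/\Theta$ to $\mathbb E\sum_Re_R$. For every other $R$, put weight $ke_R/\Theta$ on its chosen pair. These weights form a fractional matching. By (3) and (17), up to a negligible term,
$$\mathbb E_{\mathbf i}\sum_Re_R\beta_R\le\frac{(\Gamma^2+1)^2}\Theta+\Theta\eta.$$
So (18) is as small as we wish when $\eta$ is small, independently of $\Lambda$. ∎

## Appendix E. Proof of Theorem 3.1

We may assume that $\epsilon\le1/3$, and it suffices to prove the bound with $10\epsilon$ in place of $\epsilon$. Let $y=f(x)-\mathbb Ef(x)$. Then $\|y\|_2\le\|x-\mathbb Ex\|_2\le1$.

**Step 1: an initial expansion.** Choose a finite partition of $\mathbb R$ into intervals such that $\hat\xi_t$, the conditional mean of $\xi_t$ given its interval, satisfies $\mathbb E(\xi_t-\hat\xi_t)^2\le\epsilon^2$. Let $\hat x$ be the input with amplitudes $\hat\xi$, and let $\hat y=f(\hat x)-\mathbb Ef(x)$. The differences $\xi_t-\hat\xi_t$ are independent and centered, so $\|y-\hat y\|_2\le\epsilon$.

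Decompose $\hat y$ as in (F5), with coordinates $(i_t,\hat\xi_t)$. Deleting slot $t$ changes $\hat y$ by at most $|\hat\xi_t|/\sqrt k$. Hence
$$\sum_T|T|\,\|\hat y_T\|_2^2=\sum_t\|\hat y-\mathbb E_t\hat y\|_2^2\le1.$$
Let $D=\lceil\epsilon^{-2}\rceil$ and $h=\hat y^{\le D}$. Then
$$\|y-h\|_2\le2\epsilon.\tag{19}$$

Both (S) and (N) let us assume that $k\ge D$. Split each $\hat y_T$ according to the value of $\hat\xi_T$, and enlarge $T$ to a set of size $D$. Since $\|\hat y\|_\infty=O(\sqrt k)$, this gives property 1 of Definition D.1 with $\Lambda=k^{O(1)}$. Let $Y_t$ be the span of the vectors arising from the sets $T\not\ni t$. By (F5),
$$\|\mathrm{dist}(h,Y_t)\|_4\le\|(\hat y-\mathbb E_t\hat y)^{\le D}\|_4\le C_D\|\hat y-\mathbb E_t\hat y\|_\infty=O(1/\sqrt k).$$
So $h$ is a $(D,k^{C_1},\Gamma)$-expansion, where $C_1\ge1$ and $\Gamma$ depend only on $(p,\epsilon)$.

**Step 2: reducing to order one.** Apply Proposition D.2 $D-1$ times, with accuracy $\epsilon/D$. We obtain $\eta,C_2>0$, depending only on $(p,\epsilon)$, with the following property. If $\Lambda\ge k^{C_1}$ and $U$ is $(\eta,\Lambda)$-blind, there is a sum $y'$ of at most $\Lambda^{C_2}$ terms of the form $u(i_t)\,b(\mathbf i,\xi)$ such that
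$$\|y'\|_2\le2,\qquad\|\Pi_U(y-y')\|_2\le3\epsilon.\tag{20}$$
Choose $c$ and $k_0$ from Proposition B.2 for this $\eta$.

**Step 3: building the subspaces.** We define increasing subspaces $V_j^0\subseteq V_j^1\subseteq\dots\subseteq V_j^D$, starting with $V_j^0=\mathrm{span}(\mathbb Ef(x))$. Write $V^n=\sum_tV^n_{i_t}$ and $U^n=U(x)+V^n$.

The subspace $U^n$ is $(\eta,\Lambda_n)$-blind for some $\Lambda_n=k^{C_1}+O(N^2)+k\max_j\dim V_j^n$. Indeed, apply (2) to $\Phi(\cdot+V^n)$, add $\sum_{l\ne t}V^n_{i_l}$ to $U'$, and add $V^n_{i_t}$ to $U''$. Let $y_n$ be given by (20) for $U^n$. Form $V_j^{n+1}$ by adding to $V_j^n$ the vector $u(j)$ from each term of $y_n$. Then $y_n\in V^{n+1}$ on every input. After $D$ rounds, all dimensions are at most $W=(kN)^C$.

Let $F=\Pi_{U^0}y$ and $F_n=\Pi_{V^n}F$. Then $\|F\|_2\le1$ and $\|y-F\|_2\le\|f-f_{\rm MoE}\|_2$. The increments $F_{n+1}-F_n$ are orthogonal, so some $n<D$ has $\|F_{n+1}-F_n\|_2\le\epsilon$. Since $F-F_n\in U^n$, (20) gives
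$$\mathbb E\langle F-F_n,y\rangle\le3\epsilon+\mathbb E\langle F-F_n,y_n\rangle=3\epsilon+\mathbb E\langle F_{n+1}-F_n,y_n\rangle\le5\epsilon.$$
Finally, $\mathbb Ef(x)+F_n\in V^n$ and $\|F_n\|_2\le\|F\|_2$. Therefore
$$\mathrm{Err}_W(f)\le\|y-F_n\|_2^2\le\|y-F\|_2^2+10\epsilon\le\|f-f_{\rm MoE}\|_2^2+10\epsilon.\qquad∎$$

## Appendix F. Proofs for Section 4

### F.1 Proof of Theorem 4.1

Let $W\ge1$ be an integer, which may grow with $k$. Let $k\to\infty$ with $\min(d,m,1/\mu)\ge(kW)^{20}$. Limits are in probability over $A,B$. With probability $1-o(1)$ we have $\|A\|_{\rm op}\|B\|_{\rm op}\le8$, so $f$ is 8-Lipschitz.

**Moments.** Write $\sigma(u)=\sigma_0+u/2+\tilde\sigma(u)$, where $\sigma_0=(2\pi)^{-1/2}$. The function $\tilde\sigma$ contains the Hermite terms of degree at least two, with orthonormal coefficients $\sigma_l$. Put
$$\psi(u)=\sum_{l\ge2}\sigma_l^2u^l,\qquad\tau=\psi(1)=\frac14-\frac1{2\pi}.$$
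The function $\psi$ is Lipschitz on $[-1,1]$, since $\sum_ll\sigma_l^2<\infty$.

Let $u,u'$ be unit vectors and let $\chi,\chi'$ be fixed functions of linear growth. Then $\langle A\chi(Bu),A\chi'(Bu')\rangle$ has variance $O(1/d)$. Its mean is $\mathbb E\chi(Z)\chi'(Z')$, for standard Gaussians $Z,Z'$ of correlation $\langle u,u'\rangle$.

Let $\bar x=x/\|x\|$ and $g(x)=A\tilde\sigma(B\bar x)$. We have $\|x\|\to1$ in $L^2$, and independent inputs are asymptotically orthogonal. It follows that
$$\mathbb E\|f\|^2\to\tfrac12,\quad\mathbb E\|f-\mathbb Ef\|^2\to\tfrac12-\tfrac1{2\pi},\quad\mathbb E\|g\|^2\to\tau,\quad\mathbb E\langle f,g\rangle\to\tau.\tag{21}$$
The ratio of $\tau$ to the limiting variance is $(\pi-2)/(2\pi-2)$.

**Lower bound.** We show that $\mathbb E\|\Pi_Vg\|^2\to0$, uniformly over $V=\sum_tV_{i_t}$ with $\dim V_j\le W$.

Draw a pool of $n=k^4W$ independent candidate features for each slot. Choosing one candidate per slot uniformly gives the original input law. With probability $1-o(1)$ all candidates are distinct, and the other pools contribute $o(1)$ in expectation. Given the pool, $V$ lies in a fixed subspace of dimension $knW$. So the conditional mean of $\|\Pi_Vg\|^2$ is at most the sum of the top $knW$ eigenvalues of the kernel $\mathcal K(x,x')=\langle g(x),g(x')\rangle$ under the conditional input law.

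Let $z\in\mathbb R^m$ be the vector of amplitudes, indexed by feature and scaled to unit norm. In $L^2$ over weights and inputs,
$$\mathcal K(x,x')=\psi(\langle z,z'\rangle)+O(d^{-1/2}+k\mu).$$
The kernel $\mathcal K_1=\sum_j\psi(z_jz_j')$ is positive semidefinite, with trace at most $\tau\,\mathbb E\sum_jz_j^4=o(1)$. The difference $\psi(\langle z,z'\rangle)-\mathcal K_1$ is bounded by $2\tau$. It vanishes unless the inputs share at least two features, which has probability at most $(k/n)^2$. Thus the expected sum of the top $knW$ eigenvalues is at most
$$\mathrm{tr}\,\mathcal K_1+\sqrt{knW}\ \mathbb E\|\mathcal K-\mathcal K_1\|_{\rm HS}\le o(1)+\sqrt{knW}\cdot O\big(k/n+d^{-1/2}+k\mu\big)=o(1).$$

By (21),
$$\|f-\Pi_Vf\|_2\|g\|_2\ge\mathbb E\langle f,g\rangle-\|f\|_2\|\Pi_Vg\|_2=\tau-o(1).$$
Hence $\mathrm{Err}_W(f)\ge\tau-o(1)$. Part 1 follows from Theorem 3.1 applied to $f/8$.

**Upper bound.** Give expert $(j,\pm)$ the score $\pm\langle v_j,x\rangle$ and the output
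$$\pm\tfrac12ABv_j\,\sigma(\pm\langle v_j,x\rangle)+\sigma_0A\mathbf 1/k.$$
Sum the top $k$ experts. The result is $\sigma_0A\mathbf 1+\frac12AB\tilde x$, where $\tilde x$ is the sum of $v_j\langle v_j,x\rangle$ over the selected experts with positive score.

Let $\delta=\mu k^{-1/2}\sum_t|\xi_t|$. Each $\langle v_j,x\rangle$ is within $\delta$ of the coefficient of $v_j$ in $x$. At most $k$ scores exceed $\delta$, so all of these are selected. Hence $\|\tilde x-x\|\le4k\delta$, which tends to zero in $L^2$. Since $f(\bar x)=\sigma_0A\mathbf 1+\frac12AB\bar x+g(x)$, the squared error tends to $\tau$. ∎

### F.2 Proof of Theorem 4.2

Take the partition, $D$ and $h$ from Step 1 of Appendix E. By (19), it suffices to approximate $\mathbb Ef+h$ and then rescale $\epsilon$. By symmetry between the slots,
$$\mathbb Ef+h=\sum_{|T|\le D}a\big(\{(i_t,\hat\xi_t):t\in T\}\big)$$
for a function $a$ on multisets. Both $a(\emptyset)-\mathbb Ef$ and the other values of $a$ have norm $O(\sqrt k)$.

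**The router.** Let $\theta$ be a small inverse power of $k$. Split the dictionary into $Q=\lceil1/\theta\rceil$ buckets of nearly equal size. Choose a convex piecewise linear function that is zero on $[-\theta,\theta]$ and positive elsewhere. Its breakpoints are $\pm\theta$ and the endpoints of the partition outside $[-\theta,\theta]$.

Each bucket has an "empty" option with score $0$. It also has an option $(j,\ell)$, with score $\ell(\sqrt k\langle v_j,x\rangle)$, for each of its features $j$ and each nonzero affine piece $\ell$ of this function. Such an option names a feature and an amplitude interval.

Create one group for each set of $D$ buckets. Its experts are the $D$-tuples of options, scored by their sum. The top expert then chooses a best option in each bucket.

**The experts.** Assign each set of at most $D$ buckets, including the empty set, to one group that contains it. An expert outputs the sum of $a$ over the sets assigned to its group on which none of its options is empty. We set $a=0$ on intervals of probability zero.

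**The error.** Let $\delta=\mu\sum_t|\xi_t|$, so $\mathbb P(\delta\ge\theta)\le\mu k/\theta$. If $\delta<\theta$, no absent feature is chosen. At most $k$ buckets are then nonempty, and the output is within $O(k^{D+1})$ of $\mathbb Ef$. On every input it is within $O(\sqrt k\,Q^D)$ of $\mathbb Ef$.

Except with probability $O(k^2\theta)$, the features lie in distinct buckets, and every amplitude is more than $2\theta$ from zero and from the endpoints of the partition. If also $\delta<\theta$, the output is exactly $\mathbb Ef+h$. The mean squared difference is therefore
$$O\big(k^{2D+4}\theta+k^2Q^{2D}\mu/\theta\big).$$
This tends to zero for $\theta=k^{-2D-5}$ and $\mu\le k^{-C}$ with $C$ large. There are at most $Q^D$ groups and $(O(Qm))^D$ experts. ∎
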